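# Cutting a Convex Set at the Average of a Few Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much of a convex body in $\mathbb{R}^n$ is sure to be removed by a cut through the average of $N$ independent uniform points? We show that when $N\to\infty$ and $N/n\to0$, the fraction is $e^{-(1+o(1))n/(2N)}$, in expectation and in probability, for every convex body and every logconcave distribution. In the same range, the algorithm of Bertsimas and Vempala with $N$ exact samples per iteration makes $nL\,e^{(1+o(1))n/(2N)}$ expected oracle calls in the worst case. Here the precision $L$ is at least a large constant times $\ln n$, and the oracle may remember earlier queries.

## 1 Introduction

A point of a convex set given by a separation oracle can be found by repeatedly cutting an enclosing polytope. If each cut passes through the centroid [Levin 1965], it removes at least $1/e$ of the volume [Grünbaum 1960]. Bertsimas and Vempala [2004] made this method efficient by replacing the centroid with the average of $N$ random points. They proved that in isotropic position, a cut at distance $t$ from the centroid removes at least $1/e-t$ of the volume. The average lies at distance about $\sqrt{n/N}$, so it is enough to let $N$ be a large multiple of $n$.

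In this paper, we ask what happens when there are fewer samples than dimensions. The smallest fraction removed by a cut through a point is called its *depth*. Far from the centroid, distance does not determine depth. In an isotropic cube of high dimension, the point at distance 2 along a diagonal has constant depth, while the point at distance 2 along an axis is outside the cube. One might therefore expect the answer to depend on the body.

To first order, it does not. For every convex body, the average of $N$ random points has depth

$$\exp\Big(-(1+o(1))\frac{n}{2N}\Big)\qquad\text{as } N\to\infty,\ N/n\to0,$$

just as for a Gaussian (Theorem 4). The number of samples may grow arbitrarily slowly with $n$. Thus the result concerns caps of almost exponentially small volume, in a direction chosen after the samples are seen. Neither feature is covered by the central limit theorem for convex sets [Klartag 2007].

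Since the estimate holds for every body, it holds for every polytope that the algorithm meets. This lets us determine the tradeoff between samples and iterations (see Table 1). In particular, the worst-case number of iterations is polynomial exactly when $N=\Omega(n/\ln n)$. The same tools give the volume radius of floating bodies with its sharp constant (Section 6).

The closest earlier work concerns a single random point. Brazitikos, Giannopoulos and Pafis [2024] showed that its expected depth is between $e^{-Cn}$ and $e^{-cn/L_\mu^2}$, where $L_\mu$ is the isotropic constant, now known to be bounded [Klartag and Lehec 2025]. For one point, the constant in the exponent depends on the distribution. We follow them, and [Brazitikos and Chasapis 2024, Pafis 2026], in studying depth through the Cramér transform. We bound this transform from above by the information that the average carries about one sample, and from below by the functional Santaló inequality. Both bounds use an entropic central limit theorem whose error per coordinate is independent of the dimension (Section 5). The uniformity in $n$ rests on the recent proof of the Kannan–Lovász–Simonovits conjecture [Bizeul et al. 2026].

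## 2 The algorithm

The target is a closed convex set $K$ that lies in the axis-aligned cube of width $R$ centered at the origin and contains a cube of width $r$. Put $L=\ln(R/r)$. Given a point $z\notin K$, a separation oracle returns a vector $a$ such that $a^Tx<a^Tz$ for all $x\in K$. The set $K$ is fixed in advance. Unless we say otherwise, the oracle may use earlier queries to choose among the valid answers.

We study the algorithm of [Bertsimas and Vempala 2004], with $N$ as a free parameter and no limit on the number of iterations.

**Algorithm.**

1. `Start with` $P$ `equal to the outer cube and` $z=0$.
2. `Query` $z$. `Stop if` $z\in K$. `Otherwise, receive` $a$ `and replace` $P$ `by` $P\cap\{x \mid a^Tx\le a^Tz\}$.
3. `Draw` $N$ `independent uniform points of` $P$, `let` $z$ `be their average, and return to step 2.`

We take the samples to be exact and do not count the cost of drawing them. Let $T(n,N,L)$ be the supremum, over sets $K$ and oracles, of the expected number of queries. Table 1 lists some consequences of Theorem 10.

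| Samples per iteration | $T(n,N,L)$ |
|---|---|
| $N=\Theta(n)$ | $\Theta(nL)$ |
| $N\sim n/(2b\ln n)$, with $b>0$ fixed | $n^{1+b+o(1)}L$ |
| $N\to\infty$, $N=o(n)$ | $nL\,e^{(1+o(1))n/(2N)}$ |
| $N\ge2$ fixed | $nL\,e^{\Theta(n)}$ |

Table 1: Worst-case number of queries as $n\to\infty$, for $N\le n$ and $L\ge C_0\ln n$.

In the third row, the exponential factor is needed even if $K$ is a ball and the oracle has no memory (Theorem 12). We use memory to obtain the additional factor $nL$.

## 3 Preliminaries

A random vector is *logconcave* if it has a density $e^{-V}$ with $V:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ convex. Uniform points of convex bodies are logconcave. By Prékopa's theorem, so are projections and independent sums of logconcave vectors. A random vector is *isotropic* if its mean is zero and its covariance is the identity.

Throughout, $X$ is logconcave, $X_1,X_2,\dots$ are independent copies of $X$, and

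$$S_N=X_1+\dots+X_N,\qquad Z_N=S_N/N,\qquad Y_N=S_N/\sqrt N.$$

We write $G$ for a standard Gaussian vector. Constants in $O(\cdot)$ are absolute.

**Definition 1** [Tukey 1975] *The* depth *of a point $z$ is* $q(z)=\inf_{a\ne0}\Pr(a^TX\ge a^Tz)$.

**Definition 2** *Let $\Lambda(\theta)=\ln \mathsf{E}\,e^{\theta^TX}$. The* Cramér transform *of $X$ is* $I(z)=\sup_\theta\,(\theta^Tz-\Lambda(\theta))$.

Both are unchanged if an invertible affine map is applied to $X$ and $z$ together. The function $I$ is convex and nonnegative, vanishes at $\mathsf{E}X$, and grows at least linearly.

An integrable logconcave function decays exponentially, so the set where $\Lambda$ is finite is open. We can therefore use the standard facts about regular exponential families [Barndorff-Nielsen 1978]. The *tilt* of $X$ by $\theta$ has the logconcave density $e^{\theta^Tx-V(x)-\Lambda(\theta)}$. Its mean is $\nabla\Lambda(\theta)$ and its covariance is $\Sigma_\theta=\nabla^2\Lambda(\theta)$. The map $\nabla\Lambda$ is a diffeomorphism onto the interior $\Omega$ of the support of $X$, and $I=\infty$ outside $\Omega$. The inverse map is $\theta(z)=\nabla I(z)$, with Jacobian matrix $\Sigma_{\theta(z)}^{-1}$.

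The next theorem is the Kannan–Lovász–Simonovits conjecture. Its proof builds on a criterion of Song and Zhang.

**Theorem 1** [Bizeul et al. 2026] *There is an absolute constant $\kappa$ such that $\mathsf{Var}f(X)\le\kappa\,\mathsf{E}\|\nabla f(X)\|^2$ for every isotropic logconcave $X$ and every locally Lipschitz, square-integrable $f$. In particular, $\mathsf{Var}\|X\|^2\le4\kappa n$.*

We also need the functional Santaló inequality.

**Theorem 2** [Artstein-Avidan et al. 2004, Lehec 2009] *Let $\psi:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ be convex, and suppose that $e^{-\psi}$ has finite positive integral and centroid $0$. Let $\psi^*(y)=\sup_x(y^Tx-\psi(x))$. Then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^n$.*

The entropy of a vector $W$ with density $p$ is $h(W)=-\int p\ln p$, and $\mathrm{KL}(\cdot\|\cdot)$ denotes relative entropy. The two parts of the following lemma come from [Cover and Zhang 1994] and [Fradelizi et al. 2016].

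**Lemma 3** *Let $W$ be logconcave with density $p$.*

*(a) Any convex combination $W'$ of independent copies of $W$ satisfies $h(W')\le h(W)$.*

*(b) For $N\ge2$ and any measurable $f\ge0$,*
$$\mathsf{E}f(W)\le\exp\Big(-\frac{h(W)}N+\frac n{N^2}\Big)\Big(\int f^N\Big)^{1/N}.$$

**Proof**
Write $p=e^{-V}$. Nonnegativity of relative entropy and convexity of $V$ give $h(W')\le\mathsf{E}V(W')\le\mathsf{E}V(W)=h(W)$.

For (b), the function $\alpha V(y/\alpha)$ is jointly convex in $y$ and $\alpha>0$. Hence $\alpha^n\int p^\alpha=\int e^{-\alpha V(y/\alpha)}dy$ is logconcave in $\alpha$. Comparing its logarithm with the tangent at $\alpha=1$, we get, for $\alpha>1$,
$$\ln\int p^\alpha\le(\alpha-1)(n-h(W))-n\ln\alpha\le-(\alpha-1)h(W)+\tfrac n2(\alpha-1)^2 .$$
Now apply Hölder's inequality with exponents $\alpha=N/(N-1)$ and $N$. ∎

Finally, a real logconcave variable $\xi$ with density $f$, mean $0$ and variance $\sigma^2$ satisfies

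$$\Pr(\xi\ge0)\ge1/e,\qquad \sup f\le1/\sigma,\qquad f(0)\ge(\sup f)/e. \tag{1}$$

See [Lovász and Vempala 2007] for the first two inequalities and [Fradelizi 1997] for the third.

## 4 Analysis

We first determine the depth of the average, and then count iterations. One entropy estimate is postponed to Section 5.

### 4.1 The depth of the average

**Theorem 4** *There are absolute constants $C\ge1$ and $0<c\le\frac12$ such that the following hold for every logconcave $X$ in $\mathbb{R}^n$.*

*(a) For $N\ge1$,*
$$\mathsf{E}\,q(Z_N)\le e^{-\gamma_Nn},\qquad\text{where}\quad\gamma_N=\max\Big\{\frac1{2N}\Big(1-\frac C{\sqrt N}\Big),\ \frac cN\Big\}.$$

*(b) For $N\ge2$,*
$$\mathsf{E}\ln\frac1{q(Z_N)}\le\frac n{2N}\Big(1+C\sqrt{\frac{\ln N}N}\Big)+\ln\Big(1+\frac nN\Big)+C.$$

*Consequently, if $N\to\infty$ and $N/n\to0$, then uniformly in $X$,*
$$\ln\frac1{\mathsf{E}\,q(Z_N)}=(1+o(1))\frac n{2N}\qquad\text{and}\qquad\mathsf{E}\,\Big|\ln\frac1{q(Z_N)}-\frac n{2N}\Big|=o\Big(\frac nN\Big).$$

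By affine invariance, we assume for the rest of this subsection that $X$ is isotropic. The first lemma replaces depth by the Cramér transform. Comparisons of this kind appear in [Brazitikos and Chasapis 2024, Pafis 2026].

**Lemma 5** *For $z\in\Omega$,*
$$I(z)\le\ln\frac1{q(z)}\le I(z)+\ln(1+I(z))+2.$$

**Proof**
Markov's inequality gives $\Pr(\theta^TX\ge\theta^Tz)\le e^{\Lambda(\theta)-\theta^Tz}$, and the first bound follows.

For the second, fix $a\neq0$ and let $g(y)=-\ln\Pr(a^TX\ge y)$. The function $g$ is convex, and $g(a^TX)$ is exponentially distributed with mean 1. We must bound $t=g(a^Tz)$, and may assume that $t>1$. Choose a supporting line $g(y)\ge t+b\,(y-a^Tz)$. For $0<\lambda<1$,
$$\mathsf{E}\,e^{\lambda b\,a^T(X-z)}\le e^{-\lambda t}\,\mathsf{E}\,e^{\lambda g(a^TX)}=\frac{e^{-\lambda t}}{1-\lambda}.$$
Taking $\lambda=1-1/t$ shows that $I(z)\ge t-1-\ln t$. Since $\ln t\le t/2$, we have $t\le2I(z)+2$. Therefore $t\le I(z)+1+\ln(2I(z)+2)$. ∎

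Let $D_N=h(G)-h(Y_N)=\mathrm{KL}(Y_N\|G)\ge0$, so that

$$h(S_N)=\frac n2\ln(2\pi eN)-D_N,\qquad h(Z_N)=\frac n2\ln\frac{2\pi e}N-D_N. \tag{2}$$

The following estimate is proved in Section 5.

**Lemma 6** *For $N\ge2$, $D_N=O(n\ln N/N)$.*

We now show that the average is not too shallow. The reason is that it is the exact centroid of a distribution close to that of $X$, namely the distribution of one sample given the average.

**Lemma 7** *For $N\ge2$,*
$$\mathsf{E}\,I(Z_N)\le h(S_N)-h(S_{N-1})\le\frac n{2N}\Big(1+O\Big(\sqrt{\frac{\ln N}N}\Big)\Big).$$

**Proof**
Let $\mu$ be the law of $X$, and let $\nu_z$ be the law of $X_1$ given $Z_N=z$. By symmetry among the samples, $\nu_z$ has mean $z$. The variational formula for relative entropy gives $\mathrm{KL}(\nu_z\|\mu)\ge\theta^Tz-\Lambda(\theta)$ for every $\theta$. Thus $I(z)\le\mathrm{KL}(\nu_z\|\mu)$. The average of the right side over $z$ is the mutual information of $X_1$ and $S_N$, which equals
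$$a_N=h(S_N)-h(S_{N-1}).$$

Adding an independent summand cannot increase the information about $X_1$, so $a_N$ is nonincreasing, as in [Kaimanovich and Vershik 1983]. For $N<16$, it is enough that $a_N\le a_2\le n\ln2$, by Lemma 3(a). For $N\ge16$, let $k=\lceil\sqrt{N\ln N}\rceil\le N/2$. By (2) and Lemma 6,
$$a_N\le\frac{h(S_N)-h(S_{N-k})}k\le\frac n{2k}\ln\frac N{N-k}+\frac{D_{N-k}}k\le\frac n{2N}\Big(1+\frac{2k}N+O\Big(\frac{\ln N}k\Big)\Big).\qquad∎$$

For the opposite direction, we show that deep points occupy little volume. The next lemma says that the upper bound predicted by Laplace's method holds with an error per coordinate that is independent of $n$. Its first step is the estimate by which Eldan and Klartag [2011] related thin shells to the tilts of [Klartag 2006]. Its second step follows the proof in [Caglar et al. 2016] of the inverse logarithmic Sobolev inequality of [Artstein-Avidan et al. 2012].

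**Lemma 8** *For every $s>0$,*
$$\Phi(s):=\ln\int e^{-sI(z)}dz\le\frac n2\ln\frac{2\pi}s+\frac23\,n\sqrt{\frac\kappa s}.$$

**Proof**
Let $U(z)=\ln\det\Sigma_{\theta(z)}$. We first claim that

$$|U(z)|\le2\sqrt{\kappa n\;\theta(z)^Tz}. \tag{3}$$

Fix $\theta=\theta(z)$. For $u\in[0,1]$, let $W_u$ be the tilt of $X$ by $u\theta$, with its mean subtracted. The third derivatives of $\Lambda$ are the third moments of $W_u$, so
$$\frac d{du}\ln\det\Sigma_{u\theta}=\mathsf{E}\big(\|\Sigma_{u\theta}^{-1/2}W_u\|^2\;\theta^TW_u\big).$$
The right side is a covariance, and $\Sigma_{u\theta}^{-1/2}W_u$ is isotropic and logconcave. By Theorem 1, its absolute value is at most $2\sqrt{\kappa n\;\theta^T\Sigma_{u\theta}\theta}$. Moreover,
$$\int_0^1\theta^T\Sigma_{u\theta}\theta\,du=\theta^T(\nabla\Lambda(\theta)-\nabla\Lambda(0))=\theta^Tz .$$
Since $\det\Sigma_0=1$, the Cauchy–Schwarz inequality gives (3).

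Next, let $\mathsf{E}_s$ denote expectation when $z$ has density $e^{-sI(z)-\Phi(s)}$. For every $b\in\Omega$,

$$s\,\mathsf{E}_s\big(\theta(z)^T(z-b)\big)\le n. \tag{4}$$

To see this, use polar coordinates about $b$. This is allowed because $\theta(z)^T(z-b)\ge-I(b)$. If $\varphi(\rho)$ is the restriction of $sI$ to a ray from $b$, integration by parts gives $\int\rho^n\varphi'e^{-\varphi}d\rho\le n\int\rho^{n-1}e^{-\varphi}d\rho$. Averaging over rays proves (4). Taking $b=0$ and using (3), we obtain
$$\mathsf{E}_s|U|\le2n\sqrt{\kappa/s}.$$

Now let $b=\mathsf{E}_sz$ and $\psi(x)=sI(x+b)$. Then $\psi^*(s\theta(z))=s\theta(z)^T(z-b)-sI(z)$. The substitution $y=s\theta(z)$, Jensen's inequality and (4) give
$$\begin{aligned}\int e^{-\psi^*(y)}dy&\ge s^n\int_\Omega\exp\big(sI(z)-s\theta(z)^T(z-b)-U(z)\big)\,dz\\
&=s^ne^{\Phi(s)}\,\mathsf{E}_s\exp\big(2sI(z)-s\theta(z)^T(z-b)-U(z)\big)\\
&\ge s^n\exp\big(\Phi(s)+2s\,\mathsf{E}_sI-n-2n\sqrt{\kappa/s}\big).\end{aligned}$$
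By Theorem 2, the left side is at most $(2\pi)^ne^{-\Phi(s)}$. As $\Phi'(s)=-\mathsf{E}_sI$, we have shown that
$$-s^2\frac d{ds}\frac{\Phi(s)}s=\Phi(s)-s\Phi'(s)\le\frac n2\ln\frac{2\pi e}s+n\sqrt{\frac\kappa s}.$$
The function $\Phi$ is nonincreasing, so $\limsup_{u\to\infty}\Phi(u)/u\le0$. Integrating,
$$\frac{\Phi(s)}s\le\int_s^\infty\Big(\frac n2\ln\frac{2\pi e}u+n\sqrt{\frac\kappa u}\Big)\frac{du}{u^2}=\frac n{2s}\ln\frac{2\pi}s+\frac{2n\sqrt\kappa}{3s^{3/2}}.\qquad∎$$

The next lemma includes a contraction factor $\lambda$ for use in Section 4.2.

**Lemma 9** *With suitable constants $C,c$ in the definition of $\gamma_N$, for all $N\ge1$ and $0<\lambda\le1$,*
$$\mathsf{E}\,e^{-I(\lambda Z_N)}\le\lambda^{-n/N}e^{-\gamma_Nn}.$$

**Proof**
For $N\ge2$, apply Lemma 3(b) with $W=\lambda Z_N$ and $f=e^{-I}$. By (2) and Lemma 8,
$$\ln\mathsf{E}\,e^{-I(\lambda Z_N)}\le\frac{\Phi(N)-h(Z_N)-n\ln\lambda}N+\frac n{N^2}\le\frac nN\ln\frac1\lambda-\frac n{2N}+\frac{2n\sqrt\kappa}{3N^{3/2}}+\frac{D_N}N+\frac n{N^2}.$$
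By Lemma 6, the last three terms sum to at most $Cn/(2N^{3/2})$. This gives the bound with the first entry of the maximum defining $\gamma_N$. For $N=1$, that bound is trivial because $C\ge1$.

For the second entry, fix an integer $k\ge4C^2$. The vector $Z_{kN}$ is an average of $k$ independent copies of $Z_N$. Since $I$ is nonnegative and convex,
$$\big(\mathsf{E}\,e^{-I(\lambda Z_N)}\big)^k\le\big(\mathsf{E}\,e^{-I(\lambda Z_N)/k}\big)^k\le\mathsf{E}\,e^{-I(\lambda Z_{kN})}\le\lambda^{-n/(kN)}e^{-n/(4kN)}.$$
So we may take $c=1/(4k^2)$. ∎

**Proof** (of Theorem 4)
Part (a) follows from Lemmas 5 and 9. Part (b) follows from Lemmas 5 and 7 and concavity of the logarithm, after increasing $C$ if necessary.

For the last assertion, put $\omega=\ln(1/q(Z_N))$ and $A=\ln(1/\mathsf{E}\,q(Z_N))$. Jensen's inequality gives $A\le\mathsf{E}\,\omega$. By (a) and (b), both are $(1+o(1))n/(2N)$. Markov's inequality gives $\Pr(\omega\le A-u)\le e^{-u}$, so $\mathsf{E}(A-\omega)_+\le1$. Hence $\mathsf{E}|\omega-A|\le\mathsf{E}\,\omega-A+2=o(n/N)$. ∎

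The proofs give $C=O(\kappa)$. Thus the earlier bound $\kappa=O(\ln n)$ [Klartag 2023] already yields the asymptotic statement when $N\ge\ln^3n$.

### 4.2 Number of iterations

**Theorem 10** *There is an absolute constant $C_0$ such that, for $n\ge2$ and $N\le n$, the following hold.*

*(a) If $N\ge2$ and $L\ge1$, then*
$$T(n,N,L)\le C_0\,nL\cdot\frac nN\,\exp\Big(\frac n{2N}\Big(1+C\sqrt{\frac{\ln N}N}\Big)\Big).$$

*(b) If $N\ge1$ and $L\ge C_0\ln n$, then*
$$T(n,N,L)\ge\frac{nL}{256}\Big(\frac Nn\Big)^2e^{\gamma_Nn}.$$

For the lower bound, we hide $K$ at random and answer each query with a very unbalanced cut. Such an answer is legal only if its hyperplane misses $K$. The next lemma controls the chance that it does not.

**Lemma 11** *Let $\xi$ be a real logconcave variable with mean $0$ and variance $\sigma^2$. For $y\ge0$, $0<\delta<1$ and $0<\rho\le\delta\sigma/8$,*
$$\Pr(|\xi-y|\le\rho)\le\frac{44\rho}{\delta\sigma}\,\Pr(\xi\ge(1-\delta)y).$$

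**Proof**
Let $f$ be the density of $\xi$, and let $p$ be the probability on the right. If $y\le\sigma/4$, then (1) gives $p\ge1/e-1/4>1/9$, while the left side is at most $2\rho/\sigma$.

Suppose that $y>\sigma/4$ and $|u-y|\le\rho$. By logconcavity and (1), $f\ge\min\{f(0),f(u)\}\ge f(u)/e$ on $[0,u]$. The interval $[(1-\delta)y,u]$ has length at least $\delta\sigma/8$. So $f(u)\le8ep/(\delta\sigma)$, and we integrate over $u$. ∎

**Proof** (of Theorem 10)
Let $z_t$ be the $t$-th query and $P_t$ the polytope just before it.

(a) Let $\tau$ be the number of queries and $q_t$ the depth of $z_t$ in $P_t$. An unsuccessful query multiplies the volume by at most $1-q_t\le e^{-q_t}$. The volume never falls below $r^n$, so $\sum_{t=2}^\tau q_t\le nL+1$. If $\mathsf{E}(q_t\mid\text{past})\ge\beta_0$ whenever a query $t\ge2$ is made, then taking expectations gives

$$\mathsf{E}\,\tau\le1+(nL+1)/\beta_0. \tag{5}$$

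By Jensen's inequality, we may take $\ln(1/\beta_0)$ to be the right side of Theorem 4(b).

(b) Scale so that the outer cube $Q$ has width 1 and $r=e^{-L}$. Choose $x^*$ uniformly in $Q$ and let $K=(1-r)x^*+rQ$. Then $x^*\in K\subseteq Q$, and $K$ has diameter $\rho=r\sqrt n$. Put $\delta=1/(2n)$ and $d=n-N+1$.

*An auxiliary process.* Consider a process that never stops. It draws $z_t$ from $P_t$ as the algorithm does, and computes a unit vector $a_t$ from $P_t$ and $z_t$. It then cuts $P_t$ by the hyperplane $a_t^Tx=a_t^Tz_t$ and keeps the side containing $x^*$. By induction, $x^*$ is uniform in $P_t$ given $P_1,z_1,\dots,P_t,z_t$.

Let $a_1$ be a coordinate vector. For $t\ge2$, let $X$ be uniform in $P_t$, with mean $m_t$. Let $\Pi_t$ be the orthogonal projection onto a subspace spanned by eigenvectors for the $d$ largest eigenvalues of the covariance of $X$. Let $I_t$ be the Cramér transform of $\Pi_t(X-m_t)$ on this subspace, and put $w_t=\Pi_t(z_t-m_t)$. We take $a_t$ in the direction of $\nabla I_t((1-\delta)w_t)$, which is almost surely defined and nonzero. Then $a_t^Tw_t\ge0$, and by Markov's inequality,
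$$p_t:=\Pr_X\big(a_t^T(X-m_t)\ge(1-\delta)a_t^Tw_t\big)\le e^{-I_t((1-\delta)w_t)}.$$
Apply Lemma 9 in dimension $d$. Since $(1-\delta)^{-n}\le2$ and $\gamma_N(n-d)\le\frac12$,
$$\mathsf{E}(p_t\mid P_t)\le\beta:=\min\{1,\,4e^{-\gamma_Nn}\}.$$

Call step $t$ *bad* if $|a_t^T(x^*-z_t)|\le\rho$. If a step is not bad, then $K$ lies strictly on one side of its hyperplane. Our oracle for $K$ reconstructs $P_t$ from the earlier queries. It returns whichever of $\pm a_t$ is valid, if one is, and otherwise gives any correct answer. Until the first bad step, the algorithm follows the auxiliary process and does not stop. We will show that with probability at least $\frac12$, none of the first $M+1$ steps is bad, where
$$M=\Big\lfloor\frac{NL}{16\beta\ln(e/\beta)}\Big\rfloor .$$

*The volume falls slowly.* Let $v_t=-\ln\mathrm{vol}(P_t)$, so that $v_2=\ln2$. For $t\ge2$, the side $a_t^Tx\ge a_t^Tz_t$ holds a fraction $u\le p_t$ of $P_t$, and it is kept with probability $u$. The conditional expectation of $v_{t+1}-v_t$ is therefore
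$$u\ln\frac1u+(1-u)\ln\frac1{1-u}\le u\ln\frac eu .$$
The last function is increasing and concave on $[0,1]$. Hence $\mathsf{E}\,v_{M+2}\le\ln2+M\beta\ln(e/\beta)\le NL/8$, if $C_0$ is large. With probability at least $\frac34$, we have $v_t\le NL/2$ for all $t\le M+2$.

*The polytope is wide in the direction of the cut.* A section of $Q$ of codimension $N$ has volume at most $2^{N/2}$ [Ball 1989]. So every $N$-dimensional orthogonal projection of a uniform point of $P_t$ has density at most $2^{N/2}e^{v_t}$, and entropy at least $-v_t-\frac N2\ln2$. Project onto the eigenvectors for the $N$ smallest eigenvalues of the covariance, and let $\ell$ be the largest of these eigenvalues. The entropy of this projection is at most $\frac N2\ln(2\pi e\ell)$. Thus $\sqrt\ell\ge e^{-v_t/N}/6$. By the choice of $\Pi_t$, the standard deviation $\sigma_t$ of $P_t$ along $a_t$ is at least $\sqrt\ell$.

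*Bad steps are unlikely.* When $v_t\le NL/2$ and $C_0$ is large,
$$\frac\rho{\delta\sigma_t}\le12n^{3/2}e^{-L/2}\le\frac18 .$$
By Lemma 11, a step $t\ge2$ is then bad with conditional probability at most $528\,n^{3/2}e^{-L/2}p_t$. The first step is bad with probability at most $2\rho$. Since $M\beta\le nL/16$, the probability of a bad step among the first $M+1$ is at most
$$\frac14+2\sqrt n\,e^{-L}+33\,n^{5/2}Le^{-L/2}\le\frac12 .$$

This is an average over $x^*$, so it also holds for some fixed $x^*$. For the corresponding $K$, we get $\mathsf{E}\,\tau\ge(M+1)/2$. Finally, $\ln(e/\beta)\le1+\gamma_Nn\le2n/N$ and $\beta\le4e^{-\gamma_Nn}$, which gives (b). ∎

Without the factor $nL$, an elementary example is enough.

**Theorem 12** *Let $N\le n$ and $R/r\ge4n$. Let $K$ be a ball of radius $r\sqrt n/2$ whose center $x^*$ has norm $r\sqrt n$, and let the oracle return $a=z-x^*$. With probability at least $\frac12$, the algorithm makes at least $\frac1{20}e^{(1-\eta)n/(2N)}$ queries, where $\eta=O(1/\sqrt N+\sqrt{N/n})$.*

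**Proof**
Scale so that the outer cube is $Q=[-\sqrt3,\sqrt3]^n$, and measure volume as a fraction of $Q$. Then $\|x^*\|\le1/\sqrt n$ and $K\subseteq Q$. The first query fails and leaves volume $\frac12$.

For samples from $Q$, the quantity $\sqrt N\|Z_N\|$ is a 1-Lipschitz function on $Q^N$ with second moment $n$. By Gaussian concentration on the cube [Ledoux 2001], it is less than $\sqrt n-C_1(\sqrt N+\sqrt{n/N})$ with probability at most $4^{-N}e^{-n/(2N)}$, for a suitable constant $C_1$. While $P$ has volume at least $\frac14$, sampling from $P$ increases probabilities by a factor of at most $4^N$. So, except with probability $e^{-n/(2N)}$, the next query satisfies
$$\|z\|-2\|x^*\|\ge(1-\eta/2)\sqrt{n/N},$$
with $\eta$ of the stated order. We may assume that $\eta<1$.

Such a query is outside $K$, and $a^Tz/\|a\|\ge\|z\|-2\|x^*\|$. A uniform point $X$ of $Q$ satisfies $\mathsf{E}\,e^{\theta^TX}\le e^{\|\theta\|^2/2}$. Hence the cut removes volume at most $e^{-(1-\eta)n/(2N)}$.

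Put $\beta=2e^{-(1-\eta)n/(2N)}$. While the volume is at least $\frac14$, each step succeeds with probability at most $\beta$ and removes expected volume at most $\beta$. The probability that the algorithm succeeds, or that the volume falls below $\frac14$, within the next $M=\lfloor1/(10\beta)\rfloor$ steps is thus at most $M\beta+4M\beta\le\frac12$. ∎

### 4.3 Fewer samples for linear programming

For a linear program with $m$ constraints, Bertsimas and Vempala use $O(\log^2m)$ samples per iteration. The function $g$ from Lemma 5 gives a bound for every $N$, and shows that $O(\log m)$ samples suffice for $O(nL)$ iterations.

**Lemma 13** *Suppose that the oracle's answers come from a fixed list of $m$ vectors. For $N\ge1$ and $L\ge1$, the expected number of queries is*
$$O\Big(nL\,(2m)^{1/N}\Big(1+\frac{\ln 2m}N\Big)\Big).$$

**Proof**
Fix a vector $a$ from the list, and define $g$ as in Lemma 5 for the current polytope. The cut with normal $a$ removes the fraction $e^{-g(a^TZ_N)}$. By convexity, $g(a^TZ_N)$ is at most the average of the independent exponential variables $g(a^TX_i)$. By Chernoff's bound, it exceeds $t>1$ with probability at most $e^{-N(t-1-\ln t)}$.

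Choose $t$ so that $t-1-\ln t=A:=\ln(2m)/N$. With probability at least $\frac12$, each of the $m$ possible cuts removes at least $e^{-t}$ of the volume. As in Lemma 5, $t\le A+\ln(1+A)+2$. The argument for (5) now applies, with the depth replaced by the minimum over the list and with $\beta_0=e^{-t}/2$. ∎

## 5 Entropy and Isotropy

It remains to prove Lemma 6. Several related bounds are known. Together with Theorem 1, the entropy jump of Ball and Nguyen [2012] gives $D_N=O(nN^{-\alpha})$ for a small $\alpha>0$. Eldan, Mikulincer and Zhai [2020] obtain the rate $1/N$ with a higher power of $n$. The entropy bound of Courtade, Fathi and Pananjady [2019] involves the Fisher information of $X$, which is infinite for a convex body. We use the tools of the last paper for a slightly smoothed sum, and then remove the smoothing.

Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 14** [Ledoux et al. 2015, Courtade et al. 2019] *Let $X$ be isotropic and logconcave, and let $G$ be independent of $Y_N$. Then $W_2(Y_N,G)^2\le\kappa n/N$, and for every $\epsilon>0$,*
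$$h(Y_N+\epsilon G)\ge\frac n2\ln\big(2\pi e(1+\epsilon^2)\big)-\frac{\kappa n}{2N}\ln(1+\epsilon^{-2}).$$

Here is how the statement is assembled from these references. The Poincaré inequality of Theorem 1 implies that the Stein discrepancy $S$ of $Y_N$ satisfies $S^2\le(\kappa-1)n/N$ [Courtade et al. 2019]. Ledoux, Nourdin and Peccati prove that $W_2(Y_N,G)\le S$. They also prove that the Fisher information of $e^{-t}Y_N+\sqrt{1-e^{-2t}}\,G$, relative to the Gaussian, is at most $S^2e^{-4t}/(1-e^{-2t})$. Integrating over $t\ge\frac12\ln(1+\epsilon^2)$ in de Bruijn's identity gives the second inequality.

To remove the smoothing, we replace the Gaussian noise by a much longer sum of copies of $X$. Logconcavity limits the entropy that such noise can add.

**Proof** (of Lemma 6)
Let $Y=Y_N$ and $\epsilon=N^{-3/2}$. Let $Y'$ have the law of $Y_{N^2}$. Couple $Y'$ and $G$ optimally for $W_2$, with the pair independent of $Y$.

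In law, $\epsilon Y'$ is $N^{-2}$ times a sum of $N$ independent copies of $Y$. So $Y+\epsilon Y'$ is $1+1/N$ times a convex combination of independent copies of $Y$. By Lemma 3(a),

$$h(Y+\epsilon Y')\le h(Y)+n/N. \tag{6}$$

Let $e^{-V}$ be the density of $Y+\epsilon G$. The function $V$ is smooth and convex, with $\nabla V(w)=\epsilon^{-1}\mathsf{E}(G\mid Y+\epsilon G=w)$. In particular, $\mathsf{E}\|\nabla V(Y+\epsilon G)\|^2\le n/\epsilon^2$. We use convexity and the Cauchy–Schwarz inequality, in the spirit of the HWI inequality [Otto and Villani 2000]:
$$\begin{aligned}h(Y+\epsilon G)&=\mathsf{E}V(Y+\epsilon G)\\&\le\mathsf{E}V(Y+\epsilon Y')+\epsilon\,\mathsf{E}\big(\nabla V(Y+\epsilon G)^T(G-Y')\big)\\&\le h(Y+\epsilon Y')+\mathrm{KL}(Y+\epsilon Y'\,\|\,Y+\epsilon G)+\sqrt n\,W_2(Y',G).\end{aligned}$$
By data processing, the relative entropy is at most $\mathrm{KL}(Y'\|G)=D_{N^2}$. By Theorem 14, the last term is at most $n\sqrt\kappa/N$, and the left side is at least $h(G)-\frac{\kappa n}{2N}\ln(1+N^3)$. Together with (6), this gives
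$$D_N\le D_{N^2}+\frac nN\Big(1+\sqrt\kappa+\frac\kappa2\ln(1+N^3)\Big)=D_{N^2}+O\Big(\frac{n\ln N}N\Big).$$

For fixed $X$, we have $D_M\to0$ as $M\to\infty$. Indeed, $Y_M$ converges weakly to $G$. Its logconcave densities then converge pointwise under a common exponentially decaying bound [Cule and Samworth 2010, Proposition 2], and so the entropies converge. Applying the last display to $N,N^2,N^4,\dots$ yields
$$D_N=O\Big(n\sum_{j\ge0}\frac{2^j\ln N}{N^{2^j}}\Big)=O\Big(\frac{n\ln N}N\Big).\qquad∎$$

## 6 An application to floating bodies

The *floating body* $F_t=\{z \mid q(z)\ge e^{-t}\}$ consists of the query points that guarantee a cut of at least $e^{-t}$. Its *volume radius* is the radius of a ball with the same volume. Floating bodies are comparable to centroid bodies [Paouris and Werner 2012]. For isotropic distributions, the volume radius of the latter is known to have order $\sqrt t$ for $1\le t\le n$ [Paouris 2006, Klartag and Milman 2012, Klartag and Lehec 2025]. We can now identify the constant for floating bodies.

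**Theorem 15** *If $t\to\infty$ and $t/n\to0$, then $F_t$ has volume radius $(1+o(1))\sqrt{2t}$, uniformly over isotropic logconcave distributions on $\mathbb{R}^n$.*

**Proof**
A ball of radius $\rho$ has volume $(2\pi e\rho^2/n)^{n/2}e^{o(n)}$. By Lemma 5, $I\le t$ on $F_t$. Lemma 8 with $s=n/(2t)$ gives
$$\mathrm{vol}(F_t)\le e^{st+\Phi(s)}\le(4\pi et/n)^{n/2}e^{O(\sqrt{nt})},$$
which is the upper bound.

For the lower bound, fix $\eta>0$ and let $N=\lceil(1+\eta)n/(2t)\rceil$. Then $N\to\infty$ and $N/n\to0$, so eventually $\Pr(Z_N\in F_t)\ge\frac12$ by Theorem 4. Apply Lemma 3(b) to the indicator of $F_t$, and use (2) and Lemma 6:
$$\ln\mathrm{vol}(F_t)\ge h(Z_N)-\frac nN-N\ln2=\frac n2\ln\frac{2\pi e}N-o(n).$$
The volume radius is thus at least $(1-o(1))\sqrt{2t/(1+\eta)}$, and $\eta$ was arbitrary. ∎

## 7 Extensions

The condition $N\to\infty$ in Theorem 4 cannot be dropped. For fixed $N\ge2$, the quantity $n^{-1}\ln(1/q(Z_N))$ tends in probability to $\frac1{2N}$ for a Gaussian, and to $\frac12\ln\frac N{N-1}$ for a ball. The best possible relative error is therefore at least of order $1/N$. We have proved $O(\sqrt{\ln N/N})$, and we leave this gap open. We also leave open whether an oracle without memory can force the factor $nL$ in Theorem 10(b).

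The estimates have a statistical interpretation. The quantity $2N\,I(Z_N)$ is the likelihood ratio statistic for testing $\theta=0$ in the exponential family generated by $X$. Classical chi-squared approximations in growing dimension assume many more samples than parameters [Portnoy 1988]. For logconcave $X$, Lemmas 7 and 9 show that the mean of this statistic is $n(1+O(\sqrt{\ln N/N}))$, however large $n$ is. It would be interesting to know how many samples are needed for its fluctuations to be chi-squared as well.

## References

[Artstein-Avidan et al. 2004] S. Artstein-Avidan, B. Klartag and V. Milman, "The Santaló point of a function, and a functional form of the Santaló inequality," *Mathematika* 51, 2004.

[Artstein-Avidan et al. 2012] S. Artstein-Avidan, B. Klartag, C. Schütt and E. Werner, "Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality," *J. Funct. Anal.* 262, 2012.

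[Ball 1989] K. Ball, "Volumes of sections of cubes and related problems," *Lecture Notes in Math.* 1376, 1989.

[Ball and Nguyen 2012] K. Ball and V. H. Nguyen, "Entropy jumps for isotropic log-concave random vectors and spectral gap," *Studia Math.* 213, 2012.

[Barndorff-Nielsen 1978] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

[Bertsimas and Vempala 2004] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM* 51, 2004.

[Bizeul et al. 2026] P. Bizeul, B. Klartag and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[Brazitikos and Chasapis 2024] S. Brazitikos and G. Chasapis, "Sharp estimates for the Cramér transform of log-concave measures and geometric applications," preprint, 2024.

[Brazitikos et al. 2024] S. Brazitikos, A. Giannopoulos and M. Pafis, "Half-space depth of log-concave probability measures," *Probab. Theory Related Fields* 188, 2024.

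[Caglar et al. 2016] U. Caglar, M. Fradelizi, O. Guédon, J. Lehec, C. Schütt and E. Werner, "Functional versions of $L_p$-affine surface area and entropy inequalities," *Int. Math. Res. Not.*, 2016.

[Courtade et al. 2019] T. Courtade, M. Fathi and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bounds," *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.

[Cover and Zhang 1994] T. Cover and Z. Zhang, "On the maximum entropy of the sum of two dependent random variables," *IEEE Trans. Inform. Theory* 40, 1994.

[Cule and Samworth 2010] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Stat.* 4, 2010.

[Eldan and Klartag 2011] R. Eldan and B. Klartag, "Approximately Gaussian marginals and the hyperplane conjecture," *Contemp. Math.* 545, 2011.

[Eldan et al. 2020] R. Eldan, D. Mikulincer and A. Zhai, "The CLT in high dimensions: quantitative bounds via martingale embedding," *Ann. Probab.* 48, 2020.

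[Fradelizi 1997] M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.* 69, 1997.

[Fradelizi et al. 2016] M. Fradelizi, M. Madiman and L. Wang, "Optimal concentration of information content for log-concave densities," *High Dimensional Probability VII*, 2016.

[Grünbaum 1960] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.* 10, 1960.

[Kaimanovich and Vershik 1983] V. Kaimanovich and A. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.* 11, 1983.

[Klartag 2006] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geom. Funct. Anal.* 16, 2006.

[Klartag 2007] B. Klartag, "A central limit theorem for convex sets," *Invent. Math.* 168, 2007.

[Klartag 2023] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

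[Klartag and Lehec 2025] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.* 35, 2025.

[Klartag and Milman 2012] B. Klartag and E. Milman, "Centroid bodies and the logarithmic Laplace transform: a unified approach," *J. Funct. Anal.* 262, 2012.

[Ledoux 2001] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[Ledoux et al. 2015] M. Ledoux, I. Nourdin and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.* 25, 2015.

[Lehec 2009] J. Lehec, "A direct proof of the functional Santaló inequality," *C. R. Math. Acad. Sci. Paris* 347, 2009.

[Levin 1965] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Doklady* 6, 1965.

[Lovász and Vempala 2007] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms* 30, 2007.

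[Otto and Villani 2000] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.* 173, 2000.

[Pafis 2026] M. Pafis, "Cramér transform, half-space depth and threshold phenomena for convex bodies," arXiv:2608.29972, 2026.

[Paouris 2006] G. Paouris, "Concentration of mass on convex bodies," *Geom. Funct. Anal.* 16, 2006.

[Paouris and Werner 2012] G. Paouris and E. Werner, "Relative entropy of cone measures and $L_p$ centroid bodies," *Proc. London Math. Soc.* 104, 2012.

[Portnoy 1988] S. Portnoy, "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *Ann. Statist.* 16, 1988.

[Tukey 1975] J. W. Tukey, "Mathematics and the picturing of data," *Proc. International Congress of Mathematicians (Vancouver)*, vol. 2, 1975.
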